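# Interior-Point Algorithms with Very Inexact Search Directions: A Separation between Monotone LCP and SDLCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a monotone complementarity problem of order $n$ is accessible only through a solver which returns exactly feasible Newton directions with relative residual at most $\kappa<1$. Put $\delta=1-\kappa^2$. We count the solver calls needed to reduce the gap by a factor $\epsilon$ from a feasible, well-centered point. For the semidefinite problem, $O(\sqrt n\,\delta^{-1}\log\frac1\epsilon)$ calls suffice. For $\kappa\ge\frac12$ and small $\epsilon$, this is optimal among deterministic algorithms as long as it is $O(n)$. For the problem over the nonnegative orthant, $O(\sqrt{n/\delta}\,\log^{5/2}n\,\log\frac1\epsilon)$ calls suffice. For $1/n\le\delta\le3/4$ and small fixed $\epsilon$, this is optimal among deterministic algorithms up to the logarithmic factor. Inexactness is therefore polynomially more expensive for semidefinite programming than for linear programming.

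## 1 Introduction

The monotone Semidefinite Linear Complementarity Problem (SDLCP) [7] contains Semidefinite Programming (SDP). Its diagonal case is the monotone Linear Complementarity Problem (LCP), which contains Linear Programming (LP) and convex quadratic programming. The standard path-following theory gives both problems the same bound: $O(\sqrt n\log\frac1\epsilon)$ Newton systems from a well-centered feasible point [7, 11].

Large Newton systems are solved only approximately. Shida, Shindoh and Kojima [12] introduced *admissible search directions*, which satisfy the feasibility equation exactly and the complementarity equation up to an error governed by a parameter $\kappa$. They stated that the usual iteration bounds hold for every fixed $\kappa<1$. Polynomial bounds under other error conditions appear in [2, 5, 9, 17]. These works give tolerances under which an algorithm keeps working. They do not determine how the work must grow as the solver becomes poorer.

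Put $\delta=1-\kappa^2$. Iterative refinement solves one Newton system to constant accuracy with $O(1/\delta)$ calls. Combined with [12] or [5], this gives $O(\sqrt n\,\delta^{-1}\log\frac1\epsilon)$ calls, the product of the outer and the inner iteration counts. We know of no better published bound for an arbitrary solver. We ask whether this product is necessary, and show that the answer depends on the cone:

| | calls that suffice (Theorem 3.2) | calls that are necessary (Theorem 4.1) |
|---|---|---|
| LCP, LP | $O\big(\sqrt{n/\delta}\,\log^{5/2}n\,\log\frac1\epsilon\big)$ | $\Omega\big(\min\{n,\sqrt{n/\delta}\}\big)$ |
| SDLCP, SDP | $O\big(\frac{\sqrt n}{\delta}\log\frac1\epsilon\big)$ | $\Omega\big(\min\{n,\frac{\sqrt n}{\delta}\log\frac1\epsilon\}\big)$ |

All four bounds assume a feasible, well-centered start and count only solver calls. The lower bounds assume $\kappa\ge\frac12$ and $\epsilon\le10^{-5}$. They hold for every deterministic algorithm which sees the problem only through the solver, whatever scalings, right-hand sides, neighborhoods and memory it uses.

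For example, let $\delta=n^{-1/2}$ and fix $\epsilon$. Then every monotone LCP is solved with $n^{3/4+o(1)}$ calls, which is what refinement spends on $n^{1/4+o(1)}$ Newton systems. SDP requires $\Theta(n)$ calls.

Searching over several directions at once is an old device in interior-point methods [6, 8]. Our inner loop is a variable-metric form of the weak Chebyshev greedy algorithm [14]. Its analysis combines Rademacher–Menshov dyadic chaining with a determinant count. Determinant potentials of this general kind are used in [4] and, for interior-point methods, in [16].

The lower bounds use a resisting oracle in the sense of [10]. Those in [1, 15] are of a different type, since they concern prescribed neighborhoods or step rules. Methods which read the constraint data to build another barrier, such as [13], lie outside our model.

## 2 Inexact Search Directions

Let $n\ge2$. Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices with a fixed block-diagonal pattern whose blocks have order at most $b$. Thus $N=\dim\mathcal S\le nb$. The LCP is the case $b=1$, and the full SDLCP has a single block. We write $\mathcal S_+$ and $\mathcal S_{++}$ for the positive semidefinite and positive definite members of $\mathcal S$, $X\bullet Y=\operatorname{Tr}XY$, and $\|\cdot\|$ for the Frobenius norm.

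Let $\mathcal F_0$ be an $N$-dimensional subspace of $\mathcal S\times\mathcal S$ on which $dX\bullet dY\ge0$. Let $(X^0,Y^0)\in\mathcal S_{++}\times\mathcal S_{++}$ and $\mathcal F=(X^0,Y^0)+\mathcal F_0$. The problem is

$$\text{Find }(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)\text{ with }X\bullet Y=0.\tag{1}$$

Fix $\kappa\in[0,1)$ and $\delta=1-\kappa^2$. A *query* is a pair $(\mathcal T,H)$, where $\mathcal T$ is a nonsingular linear operator on $\mathcal S$ and $H\in\mathcal S$. A *$\kappa$-direction* for the query is a pair with

$$(dX,dY)\in\mathcal F_0,\qquad \|\mathcal T\,dX+\mathcal T^{-*}dY-H\|\le\kappa\|H\|,\tag{2}$$

where $\mathcal T^{-*}$ is the inverse of the adjoint. A *solver* answers each query with some $\kappa$-direction. An algorithm knows $\mathcal S$, $\kappa$, $\epsilon$ and $(X^0,Y^0)$. It learns about $\mathcal F_0$ only by calling the solver, and it must succeed with every solver. Its other computations are not counted.

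Write $u=\mathcal T\,dX+\mathcal T^{-*}dY$. We shall use the following properties.

- **Existence.** Monotonicity gives $\|u\|^2\ge\|\mathcal T\,dX\|^2+\|\mathcal T^{-*}dY\|^2$ on $\mathcal F_0$. Hence $(dX,dY)\mapsto u$ is a bijection from $\mathcal F_0$ to $\mathcal S$, and every query has an exact answer.

- **Angle.** Squaring (2) gives
$$u\bullet H\ \ge\ \tfrac12\big(\|u\|^2+\delta\|H\|^2\big)\ \ge\ \sqrt\delta\,\|u\|\,\|H\|.\tag{3}$$
Conversely, if $u\neq0$ and $u\bullet H\ge\sqrt\delta\|u\|\|H\|$, then a multiple of the direction satisfies (2).

- **Refinement.** Making $j$ calls, each on the residual left by the earlier ones, gives a $\kappa^j$-direction.

- **Relation to [12].** Let $Z=X^{1/2}YX^{1/2}$, $\mathcal E(U)=\frac12(UZ+ZU)$ and $\mathcal T\,dX=\mathcal E^{1/2}(X^{-1/2}dX\,X^{-1/2})$. The linearized complementarity expression in [12] is $\mathcal E^{1/2}u$. In the neighborhood of width $\gamma$ used there, $\mathcal E$ has condition number at most $\chi=\frac{1+\gamma}{1-\gamma}$. By (3), the query $(\mathcal T,\mathcal E^{1/2}H)$ yields $\mathcal E^{1/2}u\bullet H\ge\sqrt{\delta/\chi}\,\|\mathcal E^{1/2}u\|\|H\|$. So for $\kappa\ge\frac12$, rescaling and refinement produce an admissible direction with parameter $\kappa$ in $\lceil2\chi\rceil$ calls. For $\gamma$ bounded away from $1$, our lower bounds therefore cover all deterministic feasible-start algorithms that see $\mathcal F_0$ only through admissible directions.

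## 3 Subspace Path-Following Algorithm

Let $\varphi(t)=t-1-\log t$. For $z=(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$ and $\mu>0$, let $w_1,\dots,w_n$ be the eigenvalues of $XY/\mu$, and define

$$\psi_\mu(z)=\sum_i\varphi(w_i)=\frac{X\bullet Y}{\mu}-\log\det\frac{XY}{\mu}-n .$$

By monotonicity, $\psi_\mu$ is strictly convex on the positive definite part of $\mathcal F$. Its sublevel sets there are compact. Indeed, on such a set $\det XY$ is bounded away from zero and $X\bullet Y$ is bounded, while $X\bullet Y^0+X^0\bullet Y\le X\bullet Y+X^0\bullet Y^0$. So the minimizers below exist and are unique.

**Algorithm 3.1.** [Subspace Path-Following Algorithm]

**Step 0** Choose $\epsilon\in(0,\frac12]$ and $\rho\in[1,\min\{n,1/\delta\}]$. Let $z=(X^0,Y^0)$ and $\mu=\mu_0$ satisfy $\psi_\mu(z)\le\frac18$.

**Step 1** (Update Step): If $\mu\le\epsilon\mu_0/2$, stop. Otherwise replace $\mu$ by $\mu/(1+\sqrt{\rho/n})$. Set $z_0=z$, $\mathcal V_0=\{0\}$ and $j=0$.

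**Step 2** (Direction Step): If $\psi_\mu(z_j)\le\frac18$, set $z=z_j$ and go to Step 1. Otherwise write $z_j=(X_j,Y_j)$. Let $W_j\succ0$ solve $W_jY_jW_j=X_j$, and put $V=W_j^{-1/2}X_jW_j^{-1/2}$. Call the solver once for a $\kappa$-direction $d_j$ of the NT system [11]
$$W_j^{-1/2}dX\,W_j^{-1/2}+W_j^{1/2}dY\,W_j^{1/2}=\mu V^{-1}-V .$$

**Step 3** (Subspace Step): Let $\mathcal V_{j+1}=\mathcal V_j+\mathbb Rd_j$, and let $z_{j+1}$ minimize $\psi_\mu$ over $z_0+\mathcal V_{j+1}$. Increase $j$ by one and go to Step 2. ∎

**Theorem 3.2.** *For every solver, Algorithm 3.1 stops at a positive definite $(X,Y)\in\mathcal F$ with $X\bullet Y\le\epsilon n\mu_0$. Let $\ell=\log_2n$.*

*(i) With $\rho=1$ it makes $O\big(\frac{\sqrt n}{\delta}\log\frac1\epsilon\big)$ calls.*

*(ii) With $\rho=\min\{n,\max\{1,(\delta b\ell^3)^{-1}\}\}$ it makes $O\big(\sqrt{nb/\delta}\;\ell^{5/2}\log\frac1\epsilon\big)$ calls.*

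*The implied constants are absolute.*

**Remark 3.3.** Part (i) matches the refinement bound, and part (ii) is the new upper bound. Step 3 is a smooth convex problem in $O(\ell/\delta)$ variables which involves only the stored directions. We take it to be solved exactly, and we make no claim about arithmetic cost. ∎

### Analysis of One Stage

A *stage* is the run of Steps 2 and 3 for one value of $\mu$. We show that the metric changes substantially in only a few dimensions during a stage, and that each such dimension can spoil only $O(\log n)$ calls.

We use these elementary facts:

- $\frac t2-1\le\varphi(t)\le t+t^{-1}-2$.
- $\varphi(1+t)\le t^2$ for $|t|\le\frac12$.
- If $\varphi(t)\le\frac18$, then $t\in[\frac12,2]$ and $\varphi(t)\ge\frac14(t-1)^2$.
- If $0<a\le1$ and $|\log t|\ge a$, then $\varphi(t)\ge a^2/3$.

Fix a stage, and write $\psi=\psi_\mu$ and $\psi_j=\psi(z_j)$. Before the update of $\mu$ we had $w_i\in[\frac12,2]$ and $\sum(w_i-1)^2\le\frac12$. With $\alpha=\sqrt{\rho/n}$, it follows that

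$$\psi_0\le\tfrac18+\alpha\sum_i(w_i-1)+n\varphi(1+\alpha)\le\tfrac18+\sqrt{\rho/2}+\rho/2\le2\rho .\tag{4}$$

For $d=(dX,dY)$ put
$$|d|_j^2=\mu^{-1}\big(\|W_j^{-1/2}dX\,W_j^{-1/2}\|^2+\|W_j^{1/2}dY\,W_j^{1/2}\|^2\big).$$
In Step 2 we have $H=\mu V^{-1}-V$ and $\psi'(z_j)d_j=-u\bullet H/\mu$. Moreover $\|u\|^2\ge\mu|d_j|_j^2$ and $\|H\|^2/\mu=\sum(w_i+w_i^{-1}-2)\ge\psi_j$. Hence (3) gives

$$-\psi'(z_j)d_j\ \ge\ \sqrt{\delta\psi_j}\;|d_j|_j\ >\ 0.\tag{5}$$

Since $\psi'(z_j)$ vanishes on $\mathcal V_j$, we get $d_j\notin\mathcal V_j$. Thus a stage has at most $N$ calls.

The transformation $(X,Y,\mu)\mapsto(X_0^{-1/2}XX_0^{-1/2},\,X_0^{1/2}YX_0^{1/2}/\mu,\,1)$ preserves monotonicity, $\psi$ and the norms $|\cdot|_j$. So we may assume
$$\mu=1,\qquad X_0=I,\qquad \tfrac12I\preceq Y_0\preceq4I .$$

For $j\le k$ we have $\psi'(z_k)(z_j-z_k)=0$. Expand $\psi(z_j)$ about $z_k$ and drop the nonnegative term $(X_j-X_k)\bullet(Y_j-Y_k)$. This gives

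$$\sum_i\varphi\big(\lambda_i(X_k^{-1}X_j)\big)+\sum_i\varphi\big(\lambda_i(Y_k^{-1}Y_j)\big)\le\psi_j-\psi_k .\tag{6}$$

**Lemma 3.4.** *Let $K=24n$. There is an orthogonal projector $\Pi\in\mathcal S$ of rank $r=O(\rho\ell^3)$ such that $\Gamma=(I-\Pi)+K\Pi$ satisfies*
$$X_j,\ X_j^{-1},\ Y_j,\ Y_j^{-1}\preceq100\,\Gamma$$
*throughout the stage. If $\rho=1$, one can take $\Pi=0$.*

*Proof.* Suppose first that $\rho=1$. By (4) and (6), the eigenvalues of $X_k^{-1}X_0$ and $Y_k^{-1}Y_0$ lie in $[e^{-3},e^3]$. As $4e^3<100$, we may take $\Pi=0$.

In general these eigenvalues are at most $4\rho+2\le6n$, so $X_k^{-1},Y_k^{-1}\preceq12nI$. Also $X_k\bullet Y_k\le2\psi_k+2n\le6n$, so monotonicity gives $X_k\bullet Y_0+X_0\bullet Y_k\le12n$. Hence all four matrices are $\preceq KI$.

Let $h=\lceil\log_2N\rceil$. Extend the iterates to $z_0,\dots,z_{2^h}$ by repeating the last one. For each dyadic interval $[j,k]\subset[0,2^h]$, call an eigenvalue $\lambda$ in (6) *exceptional* if $|\log\lambda|>1/h$. It then contributes at least $1/(3h^2)$ to (6). On each of the $h+1$ dyadic levels, the right-hand sides of (6) sum to at most $2\rho$. So there are at most $6\rho h^2(h+1)$ exceptional eigenvalues in total.

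For each dyadic interval consider the four pairs $(X_j^{\pm1},X_k^{\pm1})$ and $(Y_j^{\pm1},Y_k^{\pm1})$. Inverting a pair inverts its generalized eigenvalues. For each pair, take the span of the non-exceptional generalized eigenvectors, chosen block by block. On this span the two quadratic forms agree within a factor $e^{1/h}$.

Let $R\subset\mathbb R^n$ be the intersection of all these spans, and let $\Pi$ project onto $R^\perp$. Then $\Pi\in\mathcal S$ and $r\le12\rho h^2(h+1)$. Every $[0,j]$ is a union of at most $h$ consecutive dyadic intervals. Hence each $M\in\{X_j^{\pm1},Y_j^{\pm1}\}$ satisfies $v^TMv\le4e\,v^Tv$ on $R$. Therefore
$$M\preceq2(I-\Pi)M(I-\Pi)+2\Pi M\Pi\preceq100\,\Gamma .\qquad∎$$

**Lemma 3.5.** *A stage makes $O(\delta^{-1}\log(16\rho)+rb\ell)$ calls.*

*Proof.* Define two Euclidean norms on $\mathcal S\times\mathcal S$, independent of $j$, by
$$|d|_\pm^2=\|\Gamma^{\pm1/2}dX\,\Gamma^{\pm1/2}\|^2+\|\Gamma^{\pm1/2}dY\,\Gamma^{\pm1/2}\|^2 .$$
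A blockwise eigenbasis of $\Gamma$ induces a basis of $\mathcal S\times\mathcal S$ which is orthogonal for both norms. The ratio $|\cdot|_+/|\cdot|_-$ lies in $[1,K^2]$ on each basis element, and it equals $1$ on all but at most $2rb$ of them. By eigenvalue interlacing, the two volumes of any parallelepiped differ by a factor of at most $K^{4rb}$. For the parallelepiped spanned by the $d_j$, this says
$$\prod_j\frac{\operatorname{dist}_+(d_j,\mathcal V_j)}{\operatorname{dist}_-(d_j,\mathcal V_j)}\le K^{4rb}.$$
Every factor is at least $1$. Call $j$ *good* if its factor is at most $2$. All but at most $4rb\log_2K$ indices are good.

The matrix $W_j$ is the geometric mean of $X_j$ and $Y_j^{-1}$, and $W_j^{-1}$ is that of $X_j^{-1}$ and $Y_j$. The geometric mean of two positive definite matrices is $\preceq$ their arithmetic mean [3]. So $W_j^{\pm1}\preceq100\Gamma$, and hence $|d_j|_-\le100|d_j|_j$.

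Let $j$ be good. Then some $d\in d_j+\mathcal V_j$ has $|d|_+\le200|d_j|_j$, and $\psi'(z_j)d=\psi'(z_j)d_j$. Rescale $d=(dX,dY)$ so that $|d|_+=1/100$. By (5),
$$\psi'(z_j)d\le-a,\qquad a=\sqrt{\delta\psi_j}/20000 .$$
Here $a\le1$, because $\delta\psi_j\le2\delta\rho\le2$. Lemma 3.4 gives
$$\|X_j^{-1/2}dX\,X_j^{-1/2}\|^2+\|Y_j^{-1/2}dY\,Y_j^{-1/2}\|^2\le1,$$
and $\Gamma\succeq I$ gives $dX\bullet dY\le1$. Thus $\psi(z_j+td)\le\psi_j-at+2t^2$ for $0\le t\le\frac12$.

Taking $t=a/4$, we obtain $\psi_{j+1}\le(1-c\delta)\psi_j$ with an absolute constant $c>0$. The sequence $\psi_j$ is nonincreasing, starts at or below $2\rho$, and exceeds $\frac18$ whenever a call is made. So there are $O(\delta^{-1}\log(16\rho))$ good indices. ∎

*Proof of Theorem 3.2.* There are $O(\sqrt{n/\rho}\,\log\frac1\epsilon)$ stages, and at the end $X\bullet Y\le2n\mu\le\epsilon n\mu_0$. If $\rho=1$, then $r=0$ and Lemma 3.5 proves (i). For (ii) there are three cases.

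- If $\delta b\ell^3\ge1$, then $\rho=1$ and $\sqrt n/\delta\le\sqrt{nb/\delta}\,\ell^{3/2}$, so (i) applies.
- If $1/n<\delta b\ell^3<1$, there are $O(\sqrt{n\delta b\ell^3}\log\frac1\epsilon)$ stages, each with $O(\ell/\delta+\rho b\ell^4)=O(\ell/\delta)$ calls.
- If $\delta b\ell^3\le1/n$, there are $O(\log\frac1\epsilon)$ stages, each with at most $N\le nb\le\sqrt{nb/\delta}$ calls. ∎

## 4 Lower Bounds

For a subspace $\mathcal L\subset\mathcal S$, let $\mathcal F_{\mathcal L}=(I,I)+\mathcal L\times\mathcal L^\perp$. Problem (1) is then the optimality system of
$$\min\{\operatorname{Tr}X:\ X\in I+\mathcal L,\ X\succeq0\}.$$
The initial point $(I,I)$ is exactly central, with $\mu_0=1$. An *$\epsilon$-solution* is a pair in $\mathcal S_+\times\mathcal S_+$ which lies within distance $\epsilon$ of $\mathcal F_{\mathcal L}$ and has $X\bullet Y\le\epsilon n$.

**Theorem 4.1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\frac12\le\kappa<1$ and $0<\epsilon\le10^{-5}$. Suppose that a deterministic algorithm, in the model of Section 2, returns an $\epsilon$-solution for every $\mathcal L$ and every solver. Then its worst-case number of calls is at least*

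*(i) $c\min\{n,\frac{\sqrt n}{\delta}\log\frac1\epsilon\}$, if $\mathcal S$ is the space of all symmetric matrices;*

*(ii) $c\min\{n,\sqrt{n/\delta}\}$, if $\mathcal S$ is the space of diagonal matrices.*

**Remark 4.2.** For fixed $\epsilon\le10^{-5}$ and $n^{-1/2}\le\delta\le\frac34$, the optimal number of calls is thus $\Theta(\sqrt n/\delta)$ for SDP and SDLCP. For LP and LCP it is $\sqrt{n/\delta}$ up to a factor $O(\log^{5/2}n)$. We do not prove that the factor $\log\frac1\epsilon$ is necessary for the LCP. Nor do we determine the semidefinite complexity beyond order $n$ calls, or the complexity for intermediate block sizes. ∎

By refinement, a constant number of calls to a solver with $\delta=10^{-6}$ simulates one call with any $\kappa\ge\frac12$. It therefore suffices to prove the theorem for $\delta\le10^{-6}$, which we assume from now on.

### A Resisting Solver

We answer the queries without fixing $\mathcal L$. Let $\mathcal P$ and $\mathcal D$ be the spans of the components $dX$ and $dY$ returned so far. We keep $\mathcal P\perp\mathcal D$. Then every $\mathcal L$ with $\mathcal P\subset\mathcal L\subset\mathcal D^\perp$ is consistent with the answers.

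A *certificate* is a pair $(\bar X,\bar Y)\in\mathcal S_{++}\times\mathcal S_{++}$ with
$$A:=I-\bar Y\perp\mathcal P,\qquad B:=I-\bar X\perp\mathcal D,\qquad g:=n-\operatorname{Tr}\bar X-\operatorname{Tr}\bar Y>0 .$$
We write $q=\bar X\bullet\bar Y$ and $Q=A\bullet B=g+q$. Before the first call, $(I/4,I/4)$ is a certificate with $g=n/2$ and $Q=9n/16$.

**Lemma 4.3.** *If the algorithm stops while a certificate exists, then $g\le9\epsilon n$.*

*Proof.* The output $(X,Y)$ must be an $\epsilon$-solution both for $\mathcal L=\mathcal P$ and for $\mathcal L=\mathcal D^\perp$. Hence $X-I\in\mathcal P+E_1$ and $Y-I\in\mathcal D+E_2$ with $\|E_1\|,\|E_2\|\le\epsilon$. Let $t=\operatorname{Tr}X+\operatorname{Tr}Y$. Since $A,B\preceq I$ and $\|A\|+\|B\|\le3n$,
$$t\ge A\bullet X+B\bullet Y\ge n+g-3\epsilon n .$$
Since $\mathcal P\perp\mathcal D$,
$$(X-I)\bullet(Y-I)=E_1\bullet(Y-I)+(X-I)\bullet E_2-E_1\bullet E_2\ge-\epsilon t-3\epsilon n .$$
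Therefore $\epsilon n\ge X\bullet Y\ge(1-\epsilon)t-n-3\epsilon n\ge g-8\epsilon n$. ∎

A *fork* at a certificate is a pair $(\Delta X,\Delta Y)$ such that $\bar X+\Delta X\succ0$, $\bar Y+\Delta Y\succ0$, and

$$\Delta X\perp\mathcal D+\operatorname{span}\{I,\bar Y\},\qquad\Delta Y\perp\mathcal P+\operatorname{span}\{I,\bar X\},\tag{7}$$

$$\Delta X\bullet\Delta Y>12\,\delta Q .\tag{8}$$

**Lemma 4.4.** *Given a fork, any query can be answered so that $\mathcal P\perp\mathcal D$ is preserved, $\dim\mathcal P+\dim\mathcal D$ grows by at most one, and one of*
$$(\bar X,\bar Y),\qquad(\bar X+\Delta X,\bar Y),\qquad(\bar X,\bar Y+\Delta Y)$$
*is a certificate afterwards. These three pairs have the same $g$ and $q$.*

*Proof.* The last assertion follows from (7). Put $A'=A-\Delta Y$ and $B'=B-\Delta X$. Then $A'\perp\mathcal P$ and $B'\perp\mathcal D$. Also $A\bullet B'=A'\bullet B=Q$, so

$$\frac{(A\bullet B)(A'\bullet B')}{(A\bullet B')(A'\bullet B)}=1+\frac{\Delta X\bullet\Delta Y}{Q}>1+12\delta\ge(1-2\delta)^{-2}.\tag{9}$$

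Let the query be $(\mathcal T,H)$. Apply $\mathcal T$ to $\mathcal P,B,B'$, and apply $\mathcal T^{-*}$ to $\mathcal D,A,A'$. This preserves every inner product between the two groups, so we may assume that $\mathcal T$ is the identity.

Let $\mathcal U=(\mathcal P+\mathcal D)^\perp$, and decompose $H=H_{\mathcal P}+H_{\mathcal D}+H_{\mathcal U}$. Let $A_{\mathcal U},A'_{\mathcal U},B_{\mathcal U},B'_{\mathcal U}$ be the projections onto $\mathcal U$. They have the same four inner products as in (9), so they are nonzero.

We claim that one of these four, say $M$, satisfies $|M\bullet H_{\mathcal U}|\le\kappa\|M\|\|H_{\mathcal U}\|$. Suppose not. Rescale each, with a sign, to a unit vector whose cosine with $H_{\mathcal U}$ exceeds $\kappa$. This does not change the ratio in (9). All four inner products now lie in $[\kappa^2-\delta,1]=[1-2\delta,1]$, which contradicts (9).

If $M$ is $A_{\mathcal U}$ or $A'_{\mathcal U}$, answer
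$$dX=H_{\mathcal P}+H_{\mathcal U}-\frac{M\bullet H_{\mathcal U}}{\|M\|^2}M,\qquad dY=H_{\mathcal D}.$$
The residual is at most $\kappa\|H\|$. We have $dY\in\mathcal D$ and $dX\perp\mathcal D$, and $dX$ is orthogonal to $A$ or to $A'$, respectively. So the first or the third pair is a certificate after the call. The other two cases are symmetric. ∎

### The Semidefinite Case

To produce forks we give $\bar X$ and $\bar Y$ large rank-one parts and then turn them slightly. Turning has a first-order effect in the Frobenius norm but only a second-order cost in the trace. Diagonal matrices allow no such move.

To repeat the construction on successive scales, we use the potential
$$\Psi=\log\det\bar X+\log\det\bar Y+3n\log(g/Q).$$
Since $\det\bar X\bar Y\le(q/n)^n$ and $g/Q\le\min\{1,g/q\}$,

$$\Psi\le n\log(g/n).\tag{10}$$

Certificates have bounded trace. On a superlevel set of $\Psi$, both $g$ and the two determinants are bounded away from zero. Hence, if a certificate exists, some certificate maximizes $\Psi$.

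**Lemma 4.5.** *A certificate maximizing $\Psi$ satisfies $q<2g$ and $\bar X^{-1}\bullet\bar Y^{-1}\le6n^2/g$.*

*Proof.* Let $\beta=3n/g$. Stationarity under variations of $\bar X$ in $\mathcal D^\perp$ and of $\bar Y$ in $\mathcal P^\perp$ gives
$$\bar X^{-1}-\beta\bar Y\in\frac{\beta q}{Q}A+\mathcal D,\qquad\bar Y^{-1}-\beta\bar X\in\frac{\beta q}{Q}B+\mathcal P .$$
Take the inner product of these two matrices. We get $\bar X^{-1}\bullet\bar Y^{-1}-2\beta n+\beta^2q=\beta^2q^2/Q$, that is,
$$0<\bar X^{-1}\bullet\bar Y^{-1}=\beta n\,(2-3q/Q).$$
Both claims follow. ∎

*Proof of Theorem 4.1(i).* We describe the answers to the first $\lfloor n/16\rfloor$ queries. Put
$$\sigma=\sqrt n/64,\qquad\eta=1600\,\delta\sqrt n\le\sigma,\qquad m=\lfloor n/(512\eta)\rfloor=\Theta(\sqrt n/\delta).$$
The calls are divided into *phases* of $m$ calls each.

*Coordinates for a phase.* At the start of a phase, replace the certificate by a maximizer of $\Psi$. With $\nu=\sqrt{g/n}$, write it as $(\nu G\Lambda G^T,\ \nu G^{-T}\Lambda G^{-1})$, where $G$ is nonsingular and $\Lambda$ is positive diagonal. Lemma 4.5 gives $\sum_i\Lambda_{ii}^{-2}\le6n$. So $\Lambda_{ii}\ge\frac14$ for at least $n/2$ indices. Let $R_0$ be their coordinate subspace.

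During the phase $g$ stays fixed, and the certificate has the form

$$\bar X=\nu G(\Lambda+xx^T-E)G^T,\qquad\bar Y=\nu G^{-T}(\Lambda+yy^T-E')G^{-1}.\tag{11}$$

Here $E,E'$ are symmetric, have range in $R_0$, and satisfy $E,E'\preceq\frac18I$. In particular, $\Lambda-E\succeq\Lambda/2$ and $\Lambda-E'\succeq\Lambda/2$. We also maintain that the trace norms of $E$ and $E'$ sum to at most $4\sigma+2m\eta$. Initially $x,y,E,E'$ are zero.

*The basic move of size $t\le\sigma$.* Write $\Delta X=\nu G\Delta G^T$ and $\Delta Y=\nu G^{-T}\Delta'G^{-1}$. There is a subspace $\mathcal C\subset\mathcal S$ of dimension $p\le n/16+4$ such that (7) holds whenever $\Delta,\Delta'\perp\mathcal C$.

Let $R$ consist of the vectors in $R_0$ which are orthogonal to all of the following:

- $x$ and $y$;
- $Mx$ and $My$, for all $M\in\mathcal C$;
- the eigenvectors of $E$ and $E'$ with eigenvalue above $\frac1{16}$.

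The last group spans at most $16(4\sigma+2m\eta)\le\sqrt n+n/16$ dimensions. Hence $d:=\dim R\ge n/4\ge p$ for large $n$.

Let $M_1,\dots,M_{p'}$, with $p'\le p$, be an orthonormal basis of the compression of $\mathcal C$ to $R$. Bessel's inequality gives $\sum_a(\operatorname{Tr}M_a)^2\le d$. For a uniformly distributed unit vector $v\in R$,
$$\mathbb E\sum_a(v^TM_av)^2=\sum_a\frac{(\operatorname{Tr}M_a)^2+2}{d(d+2)}\le\frac3d .$$
So there is $w\in R$ with $w^Tw=t$ such that the orthogonal projection $C$ of $ww^T$ onto $\operatorname{span}\{M_a\}$ satisfies $\|C\|\le t\sqrt{3/d}\le\frac1{16}$. The range of $C$ lies in $R$, and its trace norm is at most $\sqrt d\,\|C\|\le2t$. Set
$$\Delta=xw^T+wx^T+ww^T-C,\qquad\Delta'=yw^T+wy^T+ww^T-C .$$
Both matrices are orthogonal to $\mathcal C$. Since $R\perp x,y$,

$$\Delta\bullet\Delta'=2t\,x^Ty+\|ww^T-C\|^2 .\tag{12}$$

Adding $\Delta X$ replaces $(x,E)$ by $(x+w,E+C)$ in (11). We still have $E+C\preceq\frac18I$, because $\|C\|\le\frac1{16}$ and $R$ lies in the spectral subspace where $E\preceq\frac1{16}I$. The same holds for $\Delta Y$.

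*Running the phase.* Before the first call of the phase, make the basic move with $t=\sigma$ on both sides. Then $x=y=w$, so $x^Ty=\sigma$. The value $g$ is unchanged, and $q$ grows by at most $\nu^2\sigma^2\le g$. Thus $Q$ at most doubles, and $Q\le4g$ by Lemma 4.5.

At each call, form the basic move with $t=\eta$. By (12),
$$\Delta X\bullet\Delta Y\ge2\nu^2\eta\sigma=50\,\delta g>12\,\delta Q ,$$
so the move is a fork. Answer by Lemma 4.4. At most one side moves, and $w\perp x,y$. Hence $x^Ty$, $g$ and $Q$ are unchanged. The sum of the trace norms starts at no more than $4\sigma$ and grows by at most $2\eta$ per call, as required.

*Counting the phases.* Throughout a phase, $\bar X$ and $\bar Y$ dominate half of their starting values, and $g/Q$ is at least half of its starting value. So $\Psi$ falls by at most $5n\log2$ per phase. At $(I/4,I/4)$ we have $\Psi\ge-5n\log2$. By (10), after $k\le n/16$ calls there is a certificate with
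$$g\ge n\,32^{-\lceil k/m\rceil-1}.$$
If the algorithm stops at that point, Lemma 4.3 gives
$$k\ge m\Big(\log_{32}\frac1{9\epsilon}-2\Big)=\Omega\Big(\frac{\sqrt n}{\delta}\log\frac1\epsilon\Big),$$
since $\epsilon\le10^{-5}$. Otherwise it makes more than $n/16$ calls. In either case the run occurs on the instance $\mathcal L=\mathcal P$, with any later queries answered exactly. ∎

### The Diagonal Case

We identify $\mathcal S$ with $\mathbb R^n$. Each fork now enlarges a single coordinate.

**Lemma 4.6.** *Let $\mathcal C\subset\mathbb R^n$ be a subspace of dimension $p\ge1$. Let $s\ge1$, and let $J$ be a set of at least $18ps$ indices. Then there are $i\in J$ and $\xi\perp\mathcal C$ with*
$$\xi_i=s,\qquad\max_{l\ne i}|\xi_l|\le\tfrac12,\qquad\sum_{l\ne i}\xi_l^2\le s .$$

*Proof.* Suppose not. For each $i\in J$, strictly separate $\mathcal C^\perp$ from the compact convex set defined by the three conditions. The support function of the intersection of the cube and the ball is the infimal convolution of their support functions. We thus obtain a vector $e_i+c'+c''\in\mathcal C$ with
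$$c'_i=c''_i=0,\qquad\tfrac12\|c'\|_1+\sqrt s\,\|c''\|_2<s .$$
Restricted to $J$, these vectors are the rows of a matrix $M=I+M'+M''$ with unit diagonal and rank at most $p$.

The rows of $M'$ have $\ell_1$-norm at most $2s$. So at most half of its columns have $\ell_1$-norm above $4s$. Pass to the principal submatrices on the remaining $t\ge9ps$ indices. Then $M'$ has spectral norm at most $\sqrt{2s\cdot4s}\le3s$, and $\|M''\|\le\sqrt{ts}$. If $\Pi$ is the orthogonal projector onto the range of $M$, then
$$t=\operatorname{Tr}\Pi M\le p(1+3s)+\sqrt{pts}\le\tfrac49t+\tfrac13t ,$$
a contradiction. ∎

*Proof of Theorem 4.1(ii).* Let $s=\max\{1,15\sqrt{\delta n}\}$, and let $e$ be the vector of ones. Start from $\bar x=\bar y=e/4$. We change the certificate only through Lemma 4.4, so $g=n/2$ and $q=n/16$ throughout. Put $\tau_l=16\bar x_l\bar y_l$, so that $\sum_l\tau_l=n$. We maintain $\sum_l\log\tau_l\ge-2sk$ after $k$ calls.

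Suppose that $k+4\le n/(36s)$. Then $\sum_l\varphi(\tau_l)\le n/18$. Since $\varphi(\frac12)>0.19$, the set $J=\{l:\tau_l\ge\frac12\}$ has at least $n/2$ elements.

Consider the entrywise products $\Delta x=\bar x\circ\xi$ and $\Delta y=\bar y\circ\xi$. Condition (7), together with $e^T\xi=0$, imposes at most $k+4$ linear equations on $\xi$. Take a solution $\xi$ from Lemma 4.6. Positivity is preserved, and
$$\Delta x^T\Delta y=\tfrac1{16}\sum_l\tau_l\xi_l^2\ge\frac{s^2}{32}>12\,\delta\cdot\frac{9n}{16}.$$
So this is a fork, and Lemma 4.4 answers the next query. If one side moves, $\sum_l\log\tau_l$ changes by
$$\sum_l\log(1+\xi_l)=-\sum_l\varphi(1+\xi_l)\ge-2s ,$$
as required.

Thus a certificate with $g=n/2>9\epsilon n$ survives for $\lfloor n/(36s)\rfloor-4$ calls. By Lemma 4.3 the algorithm cannot stop during them. For large $n$, this number is $\Omega(\min\{n,\sqrt{n/\delta}\})$. ∎

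## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2, 2018.

[2] B. Augustino, G. Nannicini, T. Terlaky, and L.F. Zuluaga. Quantum interior point methods for semidefinite optimization. Quantum 7, 2023.

[3] R. Bhatia. Positive Definite Matrices. Princeton University Press, 2007.

[4] R.H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. 26, 1989.

[5] J. Gondzio. Convergence analysis of an inexact feasible interior point method for convex quadratic programming. SIAM J. Optim. 23, 2013.

[6] F. Jarre and M. Wechs. Extending Mehrotra's corrector for linear programs. Adv. Model. Optim. 1, 1999.

[7] M. Kojima, S. Shindoh, and S. Hara. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. SIAM J. Optim. 7, 1997.

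[8] S. Mehrotra and Z. Li. Convergence conditions and Krylov subspace-based corrections for primal-dual interior-point method. SIAM J. Optim. 15, 2005.

[9] S. Mizuno and F. Jarre. Global and polynomial-time convergence of an infeasible-interior-point algorithm using inexact computation. Math. Program. 84, 1999.

[10] A.S. Nemirovsky and D.B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[11] Yu.E. Nesterov and M.J. Todd. Primal-dual interior-point methods for self-scaled cones. SIAM J. Optim. 8, 1998.

[12] M. Shida, S. Shindoh, and M. Kojima. Polynomial-time convergence of predictor-corrector infeasible-interior-point algorithms for monotone SDLCP: generalization and inexact approach. Extended abstract, Operations Research Society of Japan.

[13] Z. Song and R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

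[14] V.N. Temlyakov. Greedy approximation in convex optimization. Constr. Approx. 41, 2015.

[15] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. 62, 1996.

[16] A. Vladu. Interior point methods with a gradient oracle. arXiv:2304.04550, 2023.

[17] G. Zhou and K.-C. Toh. Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming. Math. Program. 99, 2004.
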